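\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Analysis of NormalHedge.DT\\ and Its Consequences for Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central result of Luo and Schapire's
drifting-games analysis of online learning: the regret bound for the
parameter-free algorithm NormalHedge.DT. The original proof uses a
term-by-term comparison of Taylor series to show that the average potential
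grows at most logarithmically. We show, in one chain of three inequalities,
that the average potential is at most a convex combination of its previous
value and the constant $e$. It therefore never exceeds $e$. The simpler proof
also gives a stronger theorem. The unmodified algorithm has
$\epsilon$-regret at most $\sqrt{3T(1+\ln(1/\epsilon))}$ for all $T$ and
$\epsilon$, without the $\ln\ln T$ term of the original bound. The argument
carries over to randomized play, online convex optimization and boosting.
\end{abstract}

\section{Introduction}
This paper revisits the analysis of NormalHedge.DT \cite{LS14}, with the goal
of proving its regret bound as directly as possible.

In the Hedge problem \cite{FS97}, a player spreads weight over $N$ actions for
$T$ rounds. Its $\epsilon$-regret $\Reg_T^\epsilon$ is the amount by which its
total loss exceeds that of the $\lceil N\epsilon\rceil$-th best action.
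Exponential weights keeps this quantity small if its learning rate is tuned to
$T$ and $\epsilon$. Luo and Schapire \cite{LS14} used drifting games
\cite{Schapire01} to design NormalHedge.DT, which has closed-form weights and
needs no tuning. They proved that, for all $T\ge1$ and $\epsilon\in(0,1]$,
\begin{equation}\label{equ:original}
\Reg_T^\epsilon\le\sqrt{3T\ln\left(1+\frac{B_T}{\epsilon}\right)},
\qquad B_T=\tfrac12\bigl(e^{4/3}-1\bigr)(1+\ln T).
\end{equation}
This is Corollary~2 of \cite{LS14}, and it is the result we regard as that
paper's main theorem. It combines their general recipe (their Theorem~2) with a
one-step inequality for the potential (their Lemma~2). The difficulty lies in
that lemma. Its proof distinguishes four cases, and in the last one it expands
a derivative into Taylor series in space and in time. Three inductions then
identify and compare two recursively defined arrays of coefficients.

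Our proof rests on one observation: \emph{a stronger one-step inequality is
easier to prove}. Instead of bounding the increase of the potential uniformly
over all positions, we bound the new potential by a weighted average of the old
one and a constant. The results are as follows.

\medskip\noindent\textbf{Hedge:} (Section~\ref{sec:main})
We prove Eq.~\eqref{equ:original} for the same algorithm, and show that $B_T$
can be replaced by $e-1$. The only tools are convexity and the inequality
$\cosh y\le e^{y^2/2}$. No function is differentiated or maximized, and there
are no error terms to sum over time.

\medskip\noindent\textbf{Other Online Settings:} (Section~\ref{sec:gen})
The same lines allow any prior over the actions and any constant $d>2$ in place
of $3$, where \cite{LS14} requires $d\ge3$. They also give bounds for randomized
play and for online convex optimization.

\medskip\noindent\textbf{Boosting:} (Section~\ref{sec:gen})
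With edge $\gamma$, the associated boosting algorithm has training error at
most $\exp(1-T\gamma^2/3)$. We also bound its margin distribution, correcting a
constant in the statement given in \cite{LS14}.

\medskip\noindent\textbf{Related work:}
The closest later analysis is that of AdaNormalHedge \cite{LS15}. It dispenses
with the reduction to drifting games, but relies on a refined version of the
same one-step lemma, and its bound on the potential still grows
logarithmically. NormalHedge \cite{CFH09} uses a numerical search on each round
to hold its average potential at exactly $e$. Its bound is
$\sqrt{3T(1+\ln(1/\epsilon))+o(T)}$, where the lower-order term depends on $N$.
Our theorem says that NormalHedge.DT stays below the same level without a
search, and has the same bound without that term.

Several other algorithms have bounds of this kind, although their analyses do
not prove Eq.~\eqref{equ:original} for NormalHedge.DT. For Squint \cite{KvE15}
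and its recent variant \cite{Luo26}, the potential is quickly seen not to
increase. It is an integral over learning rates, however, and must then be
estimated to obtain a regret bound. The rate $O(\sqrt{T(1+\ln(1/\epsilon))})$
is known through defensive forecasting \cite{CV10}, coin betting with
Gamma-function potentials and a doubling trick \cite{OP16}, root-logarithmic
regularizers \cite{NBCOR21}, and special-function solutions of the backward
heat equation \cite{HLP22,ZCP22}. The last approach gives a leading constant
better than $\sqrt3$. Freund et al.\ \cite{FHPQW26} use self-concordance to
obtain second-order bounds for another variant of NormalHedge.

Two ingredients of our proof are borrowed. The chord bound and the counting
argument of Section~\ref{sec:review} come from \cite{Schapire01,LS14}. Gaussian
estimates for a $\pm1$ step of a potential of the form $\exp(x^2/ct)$ appear in
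\cite{MO14,OP16}. In particular, our use of the $\cosh$ inequality follows
Orabona and P\'al's treatment of $\exp(x^2/2t)$, where the outcome is a
multiplicative loss on each round. What we add is the convex combination in
Lemma~\ref{lem:step} and the resulting invariant. We have not seen either in
earlier work on this algorithm.

\section{Reviewing Hedge and Drifting Games}\label{sec:review}
On round $t$ of Hedge, the player picks a distribution $\p_t$ over $N$ actions,
sees a loss vector $\bl_t\in[0,1]^N$, and pays $\p_t\cdot\bl_t$. We view action
$i$ as a chip on the real line that starts at $s_{0,i}=0$ and moves by
\[
z_{t,i}=\ell_{t,i}-\p_t\cdot\bl_t,\qquad s_{t,i}=s_{t-1,i}+z_{t,i}.
\]
Then $-s_{T,i}$ is the regret to action $i$, and $\Reg_T^\epsilon$ is the
$\lceil N\epsilon\rceil$-th largest of these regrets. We use only two facts
about the movements, which are the rules of a drifting game:
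\begin{equation}\label{equ:rules}
|z_{t,i}|\le1\quad\text{and}\quad\p_t\cdot\z_t\ge0 .
\end{equation}

Given convex nonincreasing potentials $\Phi_t$, the recipe of \cite{LS14} plays
\begin{equation}\label{equ:weights}
p_{t,i}\propto w_{t,i}
=\tfrac12\bigl(\Phi_t(s_{t-1,i}-1)-\Phi_t(s_{t-1,i}+1)\bigr)\ge0 .
\end{equation}
If all the weights vanish, $\p_t$ is arbitrary. In either case
$\w_t\cdot\z_t\ge0$. A convex function lies below its chords, so
\begin{equation}\label{equ:chord}
\Phi_t(s_{t,i})\le
\frac{\Phi_t(s_{t-1,i}-1)+\Phi_t(s_{t-1,i}+1)}{2}-w_{t,i}z_{t,i}.
\end{equation}
Averaging over the chips, we find that the average potential satisfies
\begin{equation}\label{equ:average}
M_t:=\frac1N\sum_{i=1}^N\Phi_t(s_{t,i})\le
\frac1N\sum_{i=1}^N\frac{\Phi_t(s_{t-1,i}-1)+\Phi_t(s_{t-1,i}+1)}{2}.
\end{equation}

This already gives the general guarantee for the recipe
\cite[Theorem~2]{LS14}. Indeed, if
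$\Phi_t(s-1)+\Phi_t(s+1)\le2\Phi_{t-1}(s)$ for all $s$ and $t$, then
$M_T\le\Phi_0(0)$. If also $\Phi_0(0)<\epsilon$ and
$\Phi_T(s)\ge\mathbf 1\{s\le-R\}$, then fewer than $N\epsilon$ chips end at or
below $-R$, so $\Reg_T^\epsilon<R$. Below we work with
Eq.~\eqref{equ:average} directly.

\section{NormalHedge.DT with a Bounded Potential}\label{sec:main}
Write $[s]_-=\min\{s,0\}$. NormalHedge.DT is the rule \eqref{equ:weights} with
\[
\Phi_t(s)=\exp\left(\frac{[s]_-^2}{3t}\right),\qquad t\ge1 .
\]
Each of these functions is convex, nonincreasing and at least $1$.

\subsection{The One-Step Inequality}
By Eq.~\eqref{equ:average}, it is enough to understand a single chip that takes
a fair $\pm1$ step.

\begin{lemma}\label{lem:step}
Let $t\ge2$ and $\lambda=1/(3t)$. For all $s\in\R$,
\[
\frac{\Phi_t(s-1)+\Phi_t(s+1)}{2}\le\lambda e+(1-\lambda)\Phi_{t-1}(s).
\]
\end{lemma}
\begin{proof}
Let $x=[s]_-$. Since $x\le s$, we have
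$\Phi_t(s\pm1)\le\Phi_t(x\pm1)\le e^{\lambda(x\pm1)^2}$. The left side is
therefore at most $e^{\lambda+\lambda x^2}\cosh(2\lambda x)$. Let
$v=x^2/(3(t-1))$, so that $\Phi_{t-1}(s)=e^v$ and
$\lambda x^2=(1-3\lambda)v$. Then
\begin{equation}\label{equ:chain}
e^{\lambda+\lambda x^2}\cosh(2\lambda x)
\;\le\; e^{\lambda+(1+2\lambda)(1-3\lambda)v}
\;\le\; e^{\lambda+(1-\lambda)v}
\;\le\; \lambda e+(1-\lambda)e^v .
\end{equation}
The first step is $\cosh y\le e^{y^2/2}$, the second is
$(1+2\lambda)(1-3\lambda)=1-\lambda-6\lambda^2$ together with $v\ge0$, and the
third is the convexity of the exponential.
\end{proof}

\subsection{The Regret Bound}
The right side of Lemma~\ref{lem:step} is affine in $\Phi_{t-1}(s)$, so the
lemma can be averaged over the chips.

\begin{theorem}\label{thm:main}
NormalHedge.DT ensures $M_T\le e$ for all $T\ge1$. Consequently, for all
$T\ge1$ and $\epsilon\in(0,1]$,
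\[
\Reg_T^\epsilon\le\sqrt{3T\ln\left(1+\frac{e-1}{\epsilon}\right)}
\le\sqrt{3T\left(1+\ln\frac1\epsilon\right)} .
\]
\end{theorem}
\begin{proof}
Since $|s_{1,i}|\le1$, we have $M_1\le e^{1/3}$. For $t\ge2$,
Eq.~\eqref{equ:average} and Lemma~\ref{lem:step} give
\[
M_t\le\tfrac1{3t}\,e+\left(1-\tfrac1{3t}\right)M_{t-1},
\]
so $M_T\le e$ by induction. Let $R=\Reg_T^\epsilon$, which we may assume is
positive. At least $N\epsilon$ chips end at or below $-R$, and every chip has
potential at least $1$. Hence
\begin{equation}\label{equ:count}
\epsilon\bigl(e^{R^2/(3T)}-1\bigr)\le M_T-1\le e-1 .
\end{equation}
Solving for $R$ gives the first bound, and $1+(e-1)/\epsilon\le e/\epsilon$
gives the second.
\end{proof}

This proves Eq.~\eqref{equ:original}, with its exact constants, for every $T$.
For $T\ge2$ we have $B_T\ge B_2>2>e-1$. For $T=1$, use
$M_1-1\le e^{1/3}-1<1<B_1$ in Eq.~\eqref{equ:count}.

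The proof also shows where the $\ln\ln T$ term came from. Lemma~\ref{lem:step}
bounds the change in a chip's potential by $(e-\Phi_{t-1}(s))/(3t)$. A bound
that is uniform in $s$ keeps only a positive term of order $1/t$, and these
terms sum to order $\ln T$. Such a bound ignores the decrease contributed by
chips whose potential exceeds $e$.

\section{Extensions and Applications}\label{sec:gen}
\textbf{Priors and Other Constants:}
Let the chips be the points $\x$ of a probability space with measure $\mu$. Fix
$d>2$ and take $\Phi_t(s)=\exp([s]_-^2/(dt))$. The player's distribution $p_t$
has density with respect to $\mu$ proportional to the weight $w_t(\x)$ of
Eq.~\eqref{equ:weights}, with $p_t=\mu$ if the weight vanishes almost
everywhere. The movements are measurable functions $z_t$ with $|z_t|\le1$ and
$\E_{p_t}[z_t]\ge0$. Only the constants in the proof change (see
Appendix~\ref{apd:general}). As in \cite{LS15,OP16}, we express the regret in
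terms of relative entropy.

\begin{theorem}\label{thm:general}
For all $T\ge1$ we have $\E_\mu[\Phi_T(s_T)]\le e^{1/(d-2)}$. Moreover, for
every distribution $u$ over the chips,
\[
\E_u[-s_T]\le\sqrt{dT\left(\KL(u\,\|\,\mu)+\frac1{d-2}\right)} .
\]
\end{theorem}

For the three applications below we return to $d=3$ and use the reductions of
\cite{LS14}.

\medskip\noindent\textbf{High Probability Bounds:}
Suppose the player draws $i_t\sim\p_t$, the adversary chooses $\bl_t$ without
seeing $i_t$, and the chips move by $z_{t,i}=\ell_{t,i}-\ell_{t,i_t}$. Given the
past and $\bl_t$, the sum $\w_t\cdot\z_t$ has mean zero. Thus
Eq.~\eqref{equ:average} holds in expectation, and the same induction gives
$\E[M_T]\le e$. Fix $T$ and $\delta\in(0,1)$. By Markov's inequality,
$M_T-1\le(e-1)/\delta$ with probability at least $1-\delta$. On this event, the
first inequality of Eq.~\eqref{equ:count} bounds the realized $\epsilon$-regret
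by $\sqrt{3T\ln(1+(e-1)/(\epsilon\delta))}$ for all $\epsilon$.

\medskip\noindent\textbf{Online Convex Optimization:}
Let $\mu$ be uniform on a compact convex set $S\subset\R^n$ of positive volume,
and let the losses $f_t:S\to[0,1]$ be convex. The player predicts the mean
$\x_t$ of $p_t$ and sets $z_t(\x)=f_t(\x)-f_t(\x_t)$. Jensen's inequality gives
$\E_{p_t}[z_t]\ge0$. To compete with $\x^*\in S$, we use the shrinking argument
of \cite{HAK07} and take $u$ uniform on $(1-\frac1T)\x^*+\frac1TS$. Then
$\KL(u\,\|\,\mu)=n\ln T$ and $\E_u[f_t]\le f_t(\x^*)+1/T$. By
Theorem~\ref{thm:general},
\[
\sum_{t=1}^T\bigl(f_t(\x_t)-f_t(\x^*)\bigr)\le1+\sqrt{3T(1+n\ln T)} .
\]

\medskip\noindent\textbf{Boosting:}
In NH-Boost.DT \cite{LS14}, the chips are training examples $(\x_i,y_i)$ with
$y_i\in\{-1,1\}$. Given $\p_t$, a weak learner returns a $\pm1$-valued
hypothesis $h_t$ with edge
$\gamma_t=\frac12\sum_ip_{t,i}y_ih_t(\x_i)\ge\gamma>0$. The chips move by
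$z_{t,i}=\frac12y_ih_t(\x_i)-\gamma_t$, which obeys Eq.~\eqref{equ:rules}. The
output is the majority vote of $h_1,\dots,h_T$, and the margin of example $i$
is $\frac1T\sum_ty_ih_t(\x_i)$.

\begin{corollary}\label{cor:boost}
For all $T\ge1$ and $\theta\le2\gamma$, the fraction of examples with margin at
most $\theta$ is at most $\exp(1-\frac13T(\gamma-\theta/2)^2)$. In particular,
the training error is at most $\exp(1-\frac13T\gamma^2)$.
\end{corollary}
\begin{proof}
Such an example has $s_{T,i}\le-T(\gamma-\theta/2)\le0$. Its potential is
therefore at least $\exp(\frac13T(\gamma-\theta/2)^2)$, while $M_T\le e$. A
misclassified example has margin at most $0$.
\end{proof}

Theorem~3 of \cite{LS14} states the margin bound with $(\theta-2\gamma)^2$ in
place of $(\gamma-\theta/2)^2$. The argument given there yields the latter
expression, and Appendix~\ref{apd:margin} shows that the former does not hold
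in general.

\appendix

\section{Proof of Theorem \ref{thm:general}}\label{apd:general}
\begin{proof}
Let $K=e^{1/(d-2)}$. For $t\ge2$, put $\lambda=1/(dt)$ and
$\rho=(d-2)\lambda\in(0,1)$, so that $\lambda=\rho\ln K$. With
$v=[s]_-^2/(d(t-1))$, the steps of Lemma~\ref{lem:step} give
\begin{equation}\label{equ:general}
\frac{\Phi_t(s-1)+\Phi_t(s+1)}2
\le e^{\lambda+(1+2\lambda)(1-d\lambda)v}
\le e^{\rho\ln K+(1-\rho)v}
\le\rho K+(1-\rho)\Phi_{t-1}(s).
\end{equation}
Let $M_t=\E_\mu[\Phi_t(s_t)]$. All integrands are bounded because $|s_t|\le t$,
and $\E_\mu[w_tz_t]\ge0$. Integrating Eqs.~\eqref{equ:chord} and
\eqref{equ:general} therefore gives $M_t\le\rho K+(1-\rho)M_{t-1}$. Since
$M_1\le e^{1/d}\le K$, we get $M_T\le K$ by induction.

For the second claim, we may assume that $\KL(u\,\|\,\mu)$ is finite. Let $q$
be the density of $u$ with respect to $\mu$. By Jensen's inequality,
\[
\frac{\E_u\bigl[[s_T]_-^2\bigr]}{dT}-\KL(u\,\|\,\mu)
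=\E_u\left[\ln\frac{\Phi_T(s_T)}{q}\right]\le\ln M_T\le\frac1{d-2}.
\]
The claim follows from $\E_u[-s_T]\le\bigl(\E_u\bigl[[s_T]_-^2\bigr]\bigr)^{1/2}$.
\end{proof}

Eq.~\eqref{equ:general} also implies the one-step inequality of
\cite[Lemma~2]{LS14} throughout its range $d\ge3$, $t\ge2$. That inequality
says that the left side of Eq.~\eqref{equ:general} exceeds $\Phi_{t-1}(s)$ by
at most $\frac12(e^{4\lambda}-1)$. We have $\Phi_{t-1}\ge1$, and
$e^y-1\le2y$ for $y=1/(d-2)\in(0,1]$. The excess is therefore at most
$\rho(K-1)\le2\lambda\le\frac12(e^{4\lambda}-1)$.

\section{The Constant in the Margin Bound}\label{apd:margin}
Fix $T$, let $N=1+\lceil48T^2e^{T/3}\rceil$, and let every $h_t$ err on example
$1$ alone. Then $\gamma_t=\frac12-p_{t,1}$, and every other chip moves right by
$p_{t,1}$. We claim that $p_{t,1}\le1/(4T)$ for all $t\le T$. Suppose this holds
before round $t$. For $i\ne1$ we then have $0\le s_{t-1,i}\le\frac12$, so
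\[
2w_{t,i}\ge e^{1/(12t)}-1\ge\frac1{12T}.
\]
Also $2w_{t,1}\le e^{T/3}$, because $|s_{t-1,1}-1|\le t$. Hence
$p_{t,1}\le12Te^{T/3}/(N-1)\le1/(4T)$, which proves the claim.

Every edge is thus at least $\gamma=\frac14$, and the fraction of examples with
margin $\theta=-1$ is $1/N=\Omega(T^{-2}e^{-T/3})$. This is exponentially larger
than $\exp(-\frac13T(\theta-2\gamma)^2)=e^{-3T/4}$.

\end{document}
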